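\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\weak}{\mathrm{weak}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Lp}{L_{\mathrm{post}}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{align}}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{pert}}}

\title{An Elementary Proof of the Weak-Coupling Error Bound\\ for Unpaired Inverse Problems}
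\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model for an inverse problem can be trained without paired data by manufacturing proxy pairs, at the price of a bias. Bao, Dang, Duan, Jiao and Sun bounded this bias using three total variation comparisons and the entropy decay of the Ornstein--Uhlenbeck process, which rests on the Gaussian log-Sobolev inequality. This paper proves their theorem from Pinsker's inequality and the basic rules of the Kullback--Leibler divergence. The three comparisons become one identity, and the entropy decay is replaced by one application of data processing. The assumptions are unchanged, and two of the three constants improve, by factors of $2$ and $\sqrt2$.
\end{abstract}

\section{Introduction}

In an inverse problem, a state $x$ has to be inferred from a measurement
\[
y=\mathcal{A}(x)+\Xi,
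\]
with forward operator $\mathcal A$ and noise $\Xi$. Supervised solvers learn from pairs $(x,y)$. In many applications, however, states and measurements can only be collected separately, and the law of $\Xi$ is not known.

The LUD-DIF method of Bao et al.~\cite{bao} addresses this situation with diffusion models~\cite{ho}. It adds Gaussian noise to a measurement, treats the result as a diffused clean signal, and denoises it to obtain a proxy partner for the measurement. The main theorem of that paper, \cite[Theorem~4.5]{bao}, bounds the resulting error in the posterior and in the training loss. The error has a perturbation part, caused by the added noise, and an alignment part, caused by denoising with the wrong likelihood. Most of the proof concerns the alignment part. Its deepest ingredient is the contraction
\begin{equation}\label{eq:sharp}
\KL\bigl(p_{\sqrt\rho\,U+\sqrt{1-\rho}\,\varepsilon}\,\|\,\gamma\bigr)\le\rho\,\KL(p_U\,\|\,\gamma),\qquad 0<\rho\le1,
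\end{equation}
where $\gamma$ is the standard Gaussian density and $\varepsilon\sim\gamma$ is independent of $U$. This is the integrated form of the log-Sobolev inequality, and \cite{bao} takes it from Bakry and \'Emery~\cite{be}.

Such contractions have also been approached through the subadditivity of entropy. Carlen and Cordero-Erausquin~\cite{cc} relate subadditivity to Brascamp--Lieb inequalities, and Cordero-Erausquin and Ledoux~\cite{cl} derive Gaussian hypercontractivity from entropy inequalities of this kind. Kamath and Nair~\cite{kn} show that passing from a sum of $n$ i.i.d.\ terms to the sum of the first $k$ has strong data processing constant $k/n$; see also~\cite[Theorem~22]{bg}. The related operation of turning one Gaussian vector into several independent ones is known as Gaussian cloning~\cite{bbh} or data thinning~\cite{thin}.

Our observation is that the theorem of Bao et al.\ does not need \eqref{eq:sharp}. Comparing posteriors by the chain rule saves a factor of $2$ in total variation, which is worth a factor of $4$ in divergence. A crude contraction is then enough, and the easy case $k=1$ of the Kamath--Nair result, in its data thinning form, provides one in a few lines. The contributions are the following.
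\begin{itemize}
\item We bound the alignment error by evaluating a single divergence between two joint laws. No intermediate distributions, stochastic differential equations or log-Sobolev inequalities are involved.
\item We give a complete proof of \cite[Theorem~4.5]{bao} under its original assumptions, with its constants $\zeta_S$ and $\eta_S$ reduced to $\zeta_S/2$ and $\eta_S/\sqrt2$.
\end{itemize}
The division of the error into two parts, the perturbation estimate, and the passage from posteriors to losses and to the generated conditional law follow the ideas of~\cite{bao}. We prove these steps as well, so that no result of that paper is assumed.

\section{Preliminaries}

\paragraph{Forward process}
Fix a schedule $\alpha_1,\dots,\alpha_T\in(0,1)$, and write $\ab_t=\alpha_1\cdots\alpha_t$ and $\ab_0=1$. At step $t$, the diffusion of a random vector $U_0\in\R^d$ is
\begin{equation}\label{eq:forward}
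U_t=\sqrt{\ab_t}\,U_0+\sqrt{1-\ab_t}\,\varepsilon,
\end{equation}
where $\varepsilon\sim\gamma=\mathcal N(0,I_d)$ is fresh noise. We use the same symbol for a law and its density.

\paragraph{Divergences}
Let $\|p-q\|_{\TV}=\frac12\int|p-q|$, and let $\KL\ge0$ denote the Kullback--Leibler divergence with the natural logarithm. We use three textbook facts~\cite[Chapters~2 and~7]{pw}: Pinsker's inequality, the chain rule, and the data processing inequality for a Markov kernel $K$. In this order, they read
\begin{gather}
2\|P-Q\|_{\TV}^2\le\KL(P\,\|\,Q),\label{eq:pinsker}\\
\KL(P_{A,B}\,\|\,Q_{A,B})=\KL(P_B\,\|\,Q_B)+\E_{B\sim P_B}\bigl[\KL\bigl(P_{A|B}(\cdot|B)\,\|\,Q_{A|B}(\cdot|B)\bigr)\bigr],\label{eq:chain}\\
\KL(PK\,\|\,QK)\le\KL(P\,\|\,Q).\label{eq:dpi}
\end{gather}

\section{The Weak-Coupling Construction}

This section recalls the objects of~\cite{bao} that enter the theorem.

\subsection{Problem Formulation}

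After the forward operator is absorbed into the signal and both variables are scaled to unit average coordinate variance, the model is
\begin{equation}\label{eq:model}
Y_0=\frac{\sigma_X}{\sigma_Y}X_0+\frac1{\sigma_Y}\Xi,\qquad
\sigma_Y^2=\sigma_X^2+\sigma_\Xi^2,\qquad
\sigma_\Xi^2\coloneqq\frac1d\E\|\Xi\|_2^2 .
\end{equation}
Here $\sigma_X,\sigma_Y>0$ are the scales of the raw signal and measurement. The variances add because $\Xi$ is centered and independent of $X_0$.

Fix time steps $0\le S\le T$ and $1\le V\le T$. The proxy $X_0^{\weak}$ is obtained by diffusing $Y_0$ to $Y_S$ and then sampling from the exact Gaussian-noise posterior $p_{X_0|X_V}(\cdot|Y_S)$. Its law given $Y_0$ is therefore
\begin{equation}\label{eq:weak}
p^{\weak}_{X_0|Y_0}(\cdot|Y_0)=\E\bigl[p_{X_0|X_V}(\cdot|Y_S)\,\big|\,Y_0\bigr].
\end{equation}

\subsection{The joint and weakly coupled losses}

Let $\mu^\theta_{Y|X,t}$ be the mean network of the conditional reverse process, and let $\sigma_t^2$ be its prescribed variance. The regression target $\tilde\mu_t(y_t,y_0)$ is the mean of $Y_{t-1}$ given $Y_t=y_t$ and $Y_0=y_0$. It is linear, with coefficients determined by the schedule~\cite{ho}. The cost of a pair $(x,y)$ at step $t$ is
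\[
\ell_t(x,y)\coloneqq\E\bigl\|\mu^\theta_{Y|X,t}(y_t,x_{t-1})-\tilde\mu_t(y_t,y)\bigr\|_2^2,
\]
where $x_{t-1}$ and $y_t$ arise from $x$ and $y$ through \eqref{eq:forward} with independent noises. The two training objectives are
\begin{equation}\label{eq:losses}
\mathcal L_{\mathrm{joint}}=L_0+\sum_{t=1}^T\frac{\E\,\ell_t(X_0,Y_0)}{2\sigma_t^2},\qquad
\mathcal L_{\weak}=L_0+\sum_{t=1}^T\frac{\E\,\ell_t(X_0^{\weak},Y_0)}{2\sigma_t^2},
\end{equation}
where the common term $L_0$ consists of the marginal loss for $X_0$ and a constant.

\begin{remark}
If $p^{\weak}_{X_0|Y_0}=p_{X_0|Y_0}$, the two pairs in \eqref{eq:losses} have the same law, so the objectives agree. This is the consistency statement \cite[Theorem~3.7]{bao}.
\end{remark}

\section{The Bias Analysis}

The quantities to be estimated are
\[
\Delta\coloneqq|\mathcal L_{\mathrm{joint}}-\mathcal L_{\weak}|,\qquad
\Delta_p\coloneqq\E\bigl\|p^{\weak}_{X_0|Y_0}(\cdot|Y_0)-p_{X_0|Y_0}(\cdot|Y_0)\bigr\|_{\TV}.
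\]
The three assumptions below are those of~\cite{bao}, and the statements in this section are numbered like their counterparts there.

\begin{assumption}[Network growth]\label{as:net}
For some $C>0$ and $m\ge1$, the bound $\|\mu^\theta_{Y|X,t}(y,x)\|_2^2\le C(1+\|y\|_2^m+\|x\|_2^m)$ holds for all $\theta,t,x,y$.
\end{assumption}

\begin{assumption}[Signal and noise]\label{as:data}
The signal $X_0$ has a density supported in a compact set $\mathcal X$, and $R_{\mathcal X}\coloneqq\sup_{x\in\mathcal X}\|x\|_2$. The noise $\Xi$ has mean zero and a bounded density, is independent of $X_0$, and satisfies $\E\|\Xi\|_2^{2\max\{m,2\}}\le M_{\Xi,m}<\infty$.
\end{assumption}

These two conditions reduce the error in the loss to the error in the posterior.

\begin{proposition}\label{prop:loss}
Under Assumptions~\ref{as:net} and~\ref{as:data},
\[
\Delta\le\sum_{t=1}^T\frac{M_t}{\sigma_t^2}\sqrt{\Delta_p},
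\]
with finite constants $M_t$ determined by $C$, $m$, $R_{\mathcal X}$, $d$, $M_{\Xi,m}$, $\sigma_X$, $\sigma_Y$ and the schedule.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:loss}.
\end{proof}

By \eqref{eq:weak}, convexity of the norm and the triangle inequality,
\begin{equation}\label{eq:split}
\Delta_p\le
\underbrace{\E\bigl\|p_{X_0|Y_0}(\cdot|Y_0)-p_{X_0|Y_S}(\cdot|Y_S)\bigr\|_{\TV}}_{\text{perturbation error }\Ep}
+\underbrace{\E\bigl\|p_{X_0|Y_S}(\cdot|Y_S)-p_{X_0|X_V}(\cdot|Y_S)\bigr\|_{\TV}}_{\text{alignment error }\Ea}.
\end{equation}
The last assumption is needed only for the first term.

\begin{assumption}[Lipschitz posterior]\label{as:post}
For some $\Lp>0$ and all $y,y'\in\R^d$,
\[
\|p_{X_0|Y_0}(\cdot|y)-p_{X_0|Y_0}(\cdot|y')\|_{\TV}\le\Lp\|y-y'\|_2 .
\]
\end{assumption}

\begin{theorem}[Weak-coupling error bound]\label{thm:main}
Let Assumptions~\ref{as:net}, \ref{as:data} and~\ref{as:post} hold, and set
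\[
\zeta_S\coloneqq\frac{R_{\mathcal X}}{\sigma_Y}+\sqrt{\frac{8d}{\sigma_Y^2-\ab_S\sigma_X^2}},\qquad
\eta_S\coloneqq\sqrt{\frac{2\ab_S\sigma_\Xi^2}{\sigma_Y^2-\ab_S\sigma_X^2}},\qquad
D_\Xi\coloneqq\KL\bigl(p_\Xi\,\|\,\mathcal N(0,\sigma_\Xi^2I_d)\bigr).
\]
Then
\begin{equation}\label{eq:main}
\Delta_p\le B_{S,V}\coloneqq
\Lp\sqrt{2d\,\frac{1-\ab_S}{\ab_S}}
+\frac{\zeta_S}{2}\,\frac{|\sigma_Y\sqrt{\ab_V}-\sigma_X\sqrt{\ab_S}|}{\sqrt{1-\ab_V}}
+\frac{\eta_S}{\sqrt2}\sqrt{D_\Xi},
\end{equation}
and, with the constants of Proposition~\ref{prop:loss},
\[
\Delta\le\sum_{t=1}^T\frac{M_t}{\sigma_t^2}\sqrt{B_{S,V}}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Dropping the factors $1/2$ and $1/\sqrt2$ in \eqref{eq:main} gives exactly \cite[Theorem~4.5]{bao}. Nothing is lost by excluding $V=0$: since $\sigma_Y>\sigma_X$, the middle term is then infinite in both versions.

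Write $p^{\weak}_{Y_0|X_0}$ for the law of $Y_0$ given $X_0^{\weak}$. The improved constants carry over to it.

\begin{corollary}[Error of the generated conditional law]\label{cor:gen}
In the setting of Theorem~\ref{thm:main},
\[
\E\bigl\|p_{Y_0|X_0}(\cdot|X_0)-p^{\weak}_{Y_0|X_0}(\cdot|X_0)\bigr\|_{\TV}\le2B_{S,V}.
\]
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:gen}.
\end{proof}

\begin{remark}[Comparison with the original proof]
The argument in \cite[Appendix~A.5]{bao} is the only earlier proof that we know. It bounds $\Ea$ by twice the expected total variation distance between two likelihoods, inserts two Gaussian laws between these likelihoods, and applies Pinsker's inequality to each of the three gaps. The last gap requires \eqref{eq:sharp}, which is obtained from a pair of Ornstein--Uhlenbeck equations and the Bakry--\'Emery theorem.

Here Pinsker's inequality is applied once, and the three contributions appear together in the identity \eqref{eq:identity}. In place of \eqref{eq:sharp} we use Lemma~\ref{lem:smooth}, which has $2\rho$ for $\rho$ and is proved in full. The first change is what permits the second: inserted into the original argument, Lemma~\ref{lem:smooth} would give only the constant $\sqrt2\,\eta_S$. Conversely, inserting \eqref{eq:sharp} into our argument gives $\eta_S/2$.
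\end{remark}

\section{Conclusion and Future Work}

The error bound for LUD-DIF follows, with smaller constants, from one divergence computation and an elementary smoothing lemma. Like the original, the bound presupposes an exact denoiser $p_{X_0|X_V}$, and its perturbation term carries a factor $\sqrt d$. Accounting for a learned denoiser, and replacing $d$ by an intrinsic dimension of the data, are natural next questions.

\begin{thebibliography}{10}

\bibitem{be}
Dominique Bakry and Michel \'Emery.
\newblock Diffusions hypercontractives.
\newblock In {\em S\'eminaire de Probabilit\'es XIX 1983/84}, pages 177--206. Springer, 1985.

\bibitem{bao}
Chenglong Bao, Yiming Dang, Chenguang Duan, Yuling Jiao, and Defeng Sun.
\newblock Diffusion based unpaired data learning for inverse problems.
\newblock {\em arXiv:2609.01370}, 2026.

\bibitem{bg}
Salman Beigi and Amin Gohari.
\newblock $\Phi$-entropic measures of correlation.
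\newblock {\em arXiv:1611.01335}, 2016.

\bibitem{bbh}
Matthew Brennan, Guy Bresler, and Wasim Huleihel.
\newblock Reducibility and computational lower bounds for problems with planted sparse structure.
\newblock In {\em Conference on Learning Theory}, 2018.

\bibitem{cc}
Eric~A. Carlen and Dario Cordero-Erausquin.
\newblock Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities.
\newblock {\em arXiv:0710.0870}, 2007.

\bibitem{cl}
Dario Cordero-Erausquin and Michel Ledoux.
\newblock The geometry of Euclidean convolution inequalities and entropy.
\newblock {\em arXiv:0907.2861}, 2009.

\bibitem{ho}
Jonathan Ho, Ajay Jain, and Pieter Abbeel.
\newblock Denoising diffusion probabilistic models.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~33, pages 6840--6851, 2020.

\bibitem{kn}
Sudeep Kamath and Chandra Nair.
\newblock The strong data processing constant for sums of i.i.d.\ random variables.
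\newblock In {\em IEEE International Symposium on Information Theory}, 2015.

\bibitem{thin}
Anna Neufeld, Ameer Dharamshi, Lucy~L. Gao, and Daniela Witten.
\newblock Data thinning for convolution-closed distributions.
\newblock {\em arXiv:2301.07276}, 2023.

\bibitem{pw}
Yury Polyanskiy and Yihong Wu.
\newblock {\em Information Theory: From Coding to Learning}.
\newblock Cambridge University Press, 2025.

\end{thebibliography}

\appendix
\section{Theoretical details}

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

\begin{proof}
Put $q=\max\{m,2\}$. By Assumption~\ref{as:net}, the linearity of $\tilde\mu_t$ and the finiteness of Gaussian moments,
\[
0\le\ell_t(x,y)\le K_t(1+\|y\|_2^q),\qquad x\in\mathcal X,\ y\in\R^d,
\]
with $K_t$ determined by $C$, $m$, $R_{\mathcal X}$, $d$ and the schedule. Given $Y_0$, the laws of $X_0$ and $X_0^{\weak}$ are both supported in $\mathcal X$. Let $\delta(Y_0)\in[0,1]$ be their total variation distance, so that $\E\,\delta(Y_0)^2\le\E\,\delta(Y_0)=\Delta_p$. Conditioning on $Y_0$ and applying the Cauchy--Schwarz inequality, we get
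\[
\bigl|\E\,\ell_t(X_0,Y_0)-\E\,\ell_t(X_0^{\weak},Y_0)\bigr|
\le K_t\,\E\bigl[(1+\|Y_0\|_2^q)\,\delta(Y_0)\bigr]
\le K_t\sqrt{\E\bigl[(1+\|Y_0\|_2^q)^2\bigr]}\,\sqrt{\Delta_p}.
\]
By \eqref{eq:model} and Assumption~\ref{as:data}, the coefficient of $\sqrt{\Delta_p}$ is at most a constant $2M_t$ of the stated form. It remains to sum over $t$ in \eqref{eq:losses}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need one lemma, a weak form of \eqref{eq:sharp}. The kernel in its proof is Gaussian data thinning~\cite{bbh,thin}, rescaled to unit variance.

\begin{lemma}[Crude Gaussian smoothing]\label{lem:smooth}
Let $U\in\R^d$ and $\varepsilon\sim\gamma$ be independent, let $0<\rho\le1$, and put $W=\sqrt\rho\,U+\sqrt{1-\rho}\,\varepsilon$. Then
\[
\KL(p_W\,\|\,\gamma)\le2\rho\,\KL(p_U\,\|\,\gamma).
\]
\end{lemma}

\begin{proof}
We may assume that $\KL(p_U\,\|\,\gamma)$ is finite; by \eqref{eq:dpi}, so is $\KL(p_W\,\|\,\gamma)$. Let $n=\lfloor1/\rho\rfloor$, so that $\frac12\le n\rho\le1$. The eigenvalues of $I_n-\rho\mathbf 1\mathbf 1^{\top}$ lie in $\{1,1-n\rho\}$ and are nonnegative. Hence there are centered, jointly Gaussian vectors $G_1,\dots,G_n\in\R^d$ with $\operatorname{Cov}(G_i,G_j)=(\delta_{ij}-\rho)I_d$. Consider the Markov kernel
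\[
u\longmapsto(\sqrt\rho\,u+G_1,\ \dots,\ \sqrt\rho\,u+G_n).
\]
It sends $\gamma$ to $\gamma^{\otimes n}$, because the output is then a centered Gaussian vector with identity covariance. It sends $p_U$ to a law $P$ whose $n$ marginals all equal $p_W$. Applying \eqref{eq:dpi} and then splitting the logarithm gives
\[
\KL(p_U\,\|\,\gamma)\ge\KL(P\,\|\,\gamma^{\otimes n})
=\KL(P\,\|\,p_W^{\otimes n})+n\,\KL(p_W\,\|\,\gamma)
\ge\frac1{2\rho}\KL(p_W\,\|\,\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We estimate the two terms of \eqref{eq:split} in turn.

\medskip\noindent\textbf{Step 1. The perturbation term.}
Let $Y_0'$ be a conditionally independent copy of $Y_0$ given $Y_S$. Since $X_0\to Y_0\to Y_S$ is a Markov chain,
$p_{X_0|Y_S}(\cdot|Y_S)=\E[p_{X_0|Y_0}(\cdot|Y_0')\mid Y_0,Y_S]$.
Convexity and Assumption~\ref{as:post} therefore give $\Ep\le\Lp\,\E\|Y_0-Y_0'\|_2$. The conditional mean minimizes the mean squared error, so
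\[
\E\|Y_0-Y_0'\|_2^2=2\,\E\bigl\|Y_0-\E[Y_0|Y_S]\bigr\|_2^2
\le2\,\E\bigl\|Y_0-Y_S/\sqrt{\ab_S}\bigr\|_2^2=2d\,\frac{1-\ab_S}{\ab_S}.
\]
By Jensen's inequality, $\Ep$ is at most the first term of $B_{S,V}$.

\medskip\noindent\textbf{Step 2. The alignment term.}
Set
\[
a=\frac{\sigma_X}{\sigma_Y}\sqrt{\ab_S},\qquad b=\sqrt{\ab_V},\qquad s=\sqrt{1-a^2},\qquad v=\sqrt{1-b^2},\qquad
\rho=\frac{\ab_S\sigma_\Xi^2}{\sigma_Y^2s^2}.
\]
Then $a,b\in(0,1)$, and \eqref{eq:model} gives $(1-\rho)s^2=1-\ab_S$. Thus $0<\rho\le1$ and
\[
Y_S=aX_0+sW,\qquad W\coloneqq\sqrt\rho\,\frac{\Xi}{\sigma_\Xi}+\sqrt{1-\rho}\,\varepsilon,
\]
where $\varepsilon$ is the diffusion noise in $Y_S$. The vector $W$ is centered and independent of $X_0$, and $\E\|W\|_2^2=d$. The pairs $(X_0,Y_S)$ and $(X_0,X_V)$ have the respective densities
\[
p_{X_0}(x)\,s^{-d}\,p_W\Bigl(\frac{y-ax}{s}\Bigr)\qquad\text{and}\qquad
p_{X_0}(x)\,v^{-d}\,\gamma\Bigl(\frac{y-bx}{v}\Bigr).
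\]
We apply Jensen's inequality with \eqref{eq:pinsker}, then \eqref{eq:chain}, and then insert these densities. With $r=s^2/v^2$, this yields
\begin{align}
2\Ea^2
&\le\E\bigl[\KL\bigl(p_{X_0|Y_S}(\cdot|Y_S)\,\|\,p_{X_0|X_V}(\cdot|Y_S)\bigr)\bigr]
\le\KL(p_{X_0,Y_S}\,\|\,p_{X_0,X_V})\nonumber\\
&=\E\Bigl[\log\frac{p_W(W)}{\gamma(W)}+d\log\frac vs+\frac{\|(a-b)X_0+sW\|_2^2}{2v^2}-\frac{\|W\|_2^2}{2}\Bigr]\nonumber\\
&=\KL(p_W\,\|\,\gamma)+\frac{(a-b)^2}{2v^2}\,\E\|X_0\|_2^2+\frac d2\,(r-1-\log r).\label{eq:identity}
\end{align}
The divergence is invariant under scaling, so Lemma~\ref{lem:smooth} with $U=\Xi/\sigma_\Xi$ bounds the first term by $2\rho D_\Xi$. In the second term, $\E\|X_0\|_2^2\le R_{\mathcal X}^2$. In the third, the inequalities $-\log r\le1/r-1$ and $a+b\le2$ give
\[
r-1-\log r\le\frac{(r-1)^2}{r}=\frac{(a^2-b^2)^2}{s^2v^2}\le\frac{4(a-b)^2}{s^2v^2}.
\]
Dividing \eqref{eq:identity} by $2$ and using the subadditivity of the square root, we obtain
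\[
\Ea\le\sqrt{\rho D_\Xi}+\Bigl(\frac{R_{\mathcal X}}2+\frac{\sqrt d}{s}\Bigr)\frac{|a-b|}{v}.
\]
Now $\sqrt\rho=\eta_S/\sqrt2$, $\ \sigma_Y\zeta_S=R_{\mathcal X}+\sqrt{8d}/s$, and $\sigma_Y|a-b|=|\sigma_Y\sqrt{\ab_V}-\sigma_X\sqrt{\ab_S}|$. Hence $\Ea$ is at most the sum of the last two terms of $B_{S,V}$.

\medskip
The two steps and \eqref{eq:split} prove \eqref{eq:main}. The bound on $\Delta$ then follows from Proposition~\ref{prop:loss}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}\label{app:gen}

\begin{proof}
Let $P$ and $Q$ be the laws of $(X_0,Y_0)$ and $(X_0^{\weak},Y_0)$. They have the same second marginal, so $\|P-Q\|_{\TV}=\Delta_p$. Put $Q'(x,y)=p_{X_0}(x)\,p^{\weak}_{Y_0|X_0}(y|x)$. The laws $Q$ and $Q'$ share the conditional law of $y$ given $x$, so $\|Q-Q'\|_{\TV}=\|p_{X_0^{\weak}}-p_{X_0}\|_{\TV}\le\|Q-P\|_{\TV}$. The quantity to be bounded is $\|P-Q'\|_{\TV}$, which is therefore at most $2\Delta_p\le2B_{S,V}$.
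\end{proof}

\end{document}
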